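# A Cube-Root Law for Cross-Validating the LASSO near Interpolation with Gaussian Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Leave-one-out cross-validation (LOO) is commonly expected to estimate the prediction error of a convex regression procedure at the root-$n$ rate. We show that this fails for the LASSO with a small penalty, and we find the correct rate. The setting has independent standard Gaussian features, Gaussian errors, a bounded signal-to-noise ratio, and $p/n$ in a compact subset of $(1,\infty)$.

Let $\lambda$ be the normalized penalty and $d$ the validation size. When $\lambda$ and $d/n$ are below a constant, the evaluation noise of every delete-$d$ scheme has a variance term of exact order $1/\{n\lambda+n^{2/3}d^{1/3}\}$, however many splittings are used. In particular, the error of LOO is of exact order $n^{-1/3}$ when $\lambda\le n^{-1/3}$, which includes basis pursuit. Among schemes with $d\le n/2$, the best worst-case error over bounded signals and penalties is of order $n^{-3/7}$, attained with about $n^{3/7}$ folds. The same argument gives the recently conjectured $n^{-1/3}$ order for LOO in least absolute deviations regression with Gaussian data and proportionally many features.

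Key words: Basis pursuit, cross-validation, data splitting ratio, Kac–Rice formula, LASSO, least absolute deviations, leave-one-out

## 1 Introduction

Anyone who uses cross-validation (CV) must decide how many observations to hold out. Holding out many creates bias, because the procedure is then trained on too small a sample. Is anything lost by holding out too few?

Opinions differ. Kohavi (1995) warned that LOO is highly variable. Burman (1989) found that for least squares it has asymptotically the smallest variance among the $k$-fold schemes. Zhang and Yang (2015) examined the matter for model selection procedures. Their simulations led them to the view that LOO is close to the best scheme in mean squared error (MSE), even for the LASSO (Tibshirani, 1996) with many more features than observations. They also asked for an understanding of which version of CV is best in a given situation.

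Later theory has supported LOO. When $p$ is proportional to $n$, Rahnama Rad et al. (2020) and Zou et al. (2024) proved that its MSE is $O(1/n)$, using curvature conditions such as a ridge component in the penalty. Slower rates are known for discontinuous rules such as majority vote (Nachum et al., 2026).

The work closest to ours is Pintelas (2027). For least absolute deviations (LAD) and quantile regression, he showed that the variance of $k$-fold CV is inflated by a factor of order $k^{1/3}$ if $n\to\infty$ first and $k\to\infty$ afterwards, and that a ridge penalty caps this growth. Such iterated limits do not reach LOO, for which he conjectured an error of order $n^{-1/3}$ (his Conjecture 34). The obstacle is that the effect of a single observation is too small to be resolved by the usual mean-field approximations.

In this article we determine the order of the variability of CV for the LASSO with a small penalty, down to a validation size of one. We assume independent Gaussian features, Gaussian errors, a bounded signal, and $p>n$ in the proportional regime. Three conclusions follow.

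- Near interpolation, LOO converges at the rate $n^{-1/3}$ and no faster.
- Holding out more observations improves the rate, while repeating a $k$-fold scheme does not.
- In the worst case over bounded signals and penalties, the best number of folds is of order $n^{3/7}$.

We also prove the conjectured order for LAD. To our knowledge, a cube-root rate for LOO had not been established for either procedure.

The main idea is to condition on the fitted solution, after which the design is Gaussian up to a mild reweighting. This shows that new observations can move the fit only within an essentially low-dimensional set of directions. The fit must nevertheless accommodate those observations, so it moves far in these few directions. Different observations use the same directions, and their validation errors become positively correlated.

Section 2 gives the setting, and Section 3 the main theorem. Section 4 draws the consequences for LOO, the splitting ratio, procedure comparison and LAD. Section 5 concludes. All proofs are in the Appendix.

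## 2 Cross validation for the LASSO

Consider $n$ independent observations from
$$Y=\mathbf X^T\beta+\varepsilon .$$
For a training set $I_t\subset\{1,\dots,n\}$ and $\lambda>0$, the LASSO estimate is
$$\widehat\beta_{I_t}=\arg\min_b\ \frac12\sum_{i\in I_t}(Y_i-\mathbf X_i^Tb)^2+\sigma\lambda\sqrt n\,\|b\|_1 . \tag{1}$$
The same nonrandom penalty is used for all training sets. For $\lambda=0$ we take the end point of the path, namely the interpolator of minimum $\ell_1$ norm (basis pursuit). Fix a constant $K\ge2$.

- **Condition 1.** $\mathbf X\sim N(0,I_p)$ and $\varepsilon\sim N(0,\sigma^2)$ are independent, with $\sigma>0$.
- **Condition 2.** $(1+1/K)n\le p\le Kn$, $\ \|\beta\|_2\le K\sigma$ and $0\le\lambda\le K$.

No sparsity is assumed. Throughout, $c$, $C$, $c_0$, $c_1$ and the constants implied by $\asymp$ are positive and depend only on $K$. All results are for $n$ larger than a constant depending on $K$.

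The prediction error of a vector $b$ is $PE(b)=\sigma^2+\|b-\beta\|_2^2$. Let $PE_n$ denote its value at the full-sample estimate.

Let $\mathcal S$ be a nonrandom list of validation sets, each of size $d$, with repetitions allowed. Define
$$CV(\mathcal S)=\frac1{|\mathcal S|d}\sum_{I\in\mathcal S}\sum_{i\in I}(Y_i-\mathbf X_i^T\widehat\beta_{I^c})^2,\qquad \overline{PE}(\mathcal S)=\frac1{|\mathcal S|}\sum_{I\in\mathcal S}PE(\widehat\beta_{I^c}).$$
Their difference has mean zero, and we call it the evaluation noise. We write $MSE(\mathcal S)=E(CV(\mathcal S)-PE_n)^2$.

Apart from $d$, the splittings will matter only through their average overlap
$$Q(\mathcal S)=\frac1{|\mathcal S|^2d^2}\sum_{I,J\in\mathcal S}|I\cap J| .$$
For LOO and for exhaustive leave-$d$-out, $Q=1/n$. By $k$-fold CV we mean $k=\lfloor n/d\rfloor$ disjoint validation sets. For this scheme and its repeated versions, $1/n\le Q\le2/n$.

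## 3 A cube-root law for the variability of CV

Put
$$N(d)=n\{\lambda+(d/n)^{1/3}\}.$$

**THEOREM 1** *Assume Conditions 1-2. For every $1\le d\le n/2$ and every $\mathcal S$,*
$$E\big(CV(\mathcal S)-\overline{PE}(\mathcal S)\big)^2\le C\sigma^4\Big\{Q(\mathcal S)+\frac1{N(d)}\Big\}.$$
*There is $c_0>0$ such that, if also $\lambda+(d/n)^{1/3}\le c_0$, then*
$$E\big(CV(\mathcal S)-\overline{PE}(\mathcal S)\big)^2\ge c\,\sigma^4\Big\{Q(\mathcal S)+\frac1{N(d)}\Big\}.$$

**Remarks:**

1. The term $Q$ would be present even for a predictor fixed in advance. The term $1/N(d)$ arises because observations serve both for training and for validation. No choice of splittings removes it.

2. In the range of the lower bound, the evaluation noise of $k$-fold CV has variance of order $\sigma^4n^{-1}\min(k^{1/3},1/\lambda)$. Thus it grows with $k$ until $k$ reaches $\lambda^{-3}$.

3. The exponent can be understood informally as follows. Suppose new data move the coefficients by about $\delta/\sqrt n$ each. Then about $n\delta$ variables enter or leave the model, and each raises the suitably scaled objective by about $\delta^2$. Since $d$ observations supply an increase of order $d$, we get $n\delta^3\approx d$. These $n\delta$ variables, together with about $n\lambda$ residual degrees of freedom, account for $N(d)$.

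## 4 How many observations should be left out?

### 4.1 Leave-one-out

Write $LOO$ for $CV(\mathcal S)$ when $\mathcal S$ consists of the $n$ singletons.

**THEOREM 2** *Assume Conditions 1-2.*

*i. There is $c>0$ such that, for $\lambda\le c/\log^2n$,*
$$E(LOO-PE_n)^2\asymp \operatorname{Var}(LOO)\asymp\frac{\sigma^4}{n\lambda+n^{2/3}} .$$

*ii. If $\lambda\le n^{-1/3}$, each of the events $\{LOO-PE_n\ge c\sigma^2n^{-1/3}\}$ and $\{LOO-PE_n\le-c\sigma^2n^{-1/3}\}$ has probability at least $c$.*

Part *ii* shows that the slow rate is not caused by rare samples. Nor is it caused by an erratic target: the proof shows that the standard deviation of $PE_n$ is $O(\sigma^2\log n/\sqrt n)$.

### 4.2 The best splitting ratio

**THEOREM 3** *Assume Condition 1 and $(1+1/K)n\le p\le Kn$. For every $1\le d\le n/2$ and every $\mathcal S$,*
$$\sup_{\|\beta\|_2\le K\sigma,\ 0\le\lambda\le K}MSE(\mathcal S)\asymp\sigma^4\Big\{Q(\mathcal S)+\frac1{n^{2/3}d^{1/3}}+\frac{d^2}{n^2}\Big\}.$$
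*This order is attained at $\beta=0$, $\lambda=0$.*

For $k$-fold CV, repeated or not, the right side is of order
$$\sigma^4\big(k^{1/3}/n+1/k^2\big).$$
The minimum over all the schemes in the theorem is therefore of order $\sigma^4n^{-6/7}$, and it is achieved by $k\asymp n^{3/7}$. The corresponding orders are $\sigma^4n^{-2/3}$ for LOO and $\sigma^4$ for any fixed $k$.

The advantage over LOO is not confined to the worst case. By Theorems 2 and 3, the ratio of the two MSEs tends to zero for every $\beta$ in Condition 2 whenever $\lambda=o(n^{-1/7})$.

### 4.3 Comparing two procedures

**COROLLARY 4.1** *Assume Conditions 1-2 and $\lambda\le n^{-1/3}$. Let CV choose between the LASSO and a nonrandom coefficient vector $b_0$. Suppose that $\Delta_n=|PE(b_0)-E\,PE_n|/\sigma^2$ satisfies $n^{3/7}\Delta_n\to\infty$ and $n^{1/3}\Delta_n\to0$. Then $k$-fold CV with $k\asymp n^{3/7}$ selects the candidate with the smaller full-sample prediction error with probability tending to 1. LOO selects the other candidate with probability bounded away from 0.*

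### 4.4 Least absolute deviations

Now let the estimate minimize $\sum_{i\in I_t}|Y_i-\mathbf X_i^Tb|$. Validation still uses the squared error.

**THEOREM 4** *Assume Condition 1 and $n/K\le p\le(1-1/K)n$, with $\beta$ arbitrary. For the LAD estimate,*
$$E(LOO-\overline{PE})^2\asymp\sigma^4n^{-2/3},$$
*where $\overline{PE}$ is the average prediction error of the $n$ leave-one-out fits.*

This is the order conjectured by Pintelas (2027), for the absolute loss and the same target. We do not identify a limiting constant.

## 5 Concluding remarks

### 5.1 Is LOO a safe choice?

Zhang and Yang (2015) were right to reject the general claim that LOO is more variable than leave-more-out CV. Our results show that the claim does hold, by a power of $n$, for a standard convex procedure on Gaussian data. The extra variability can exceed the bias that LOO saves. Ten folds are no remedy, since their bias does not vanish in the worst case. In our setting the best choice lies between these two familiar recommendations, and it depends on the sample size.

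### 5.2 Scope

The slow rate concerns small, nonrandom penalties, which need not be the best ones for prediction. When $\lambda$ is bounded away from zero, Theorem 1 gives root-$n$ evaluation noise for LOO and $k$-fold CV. We have not treated a penalty tuned on the data, correlated features for the LASSO, or non-Gaussian data. The limiting distribution of $n^{1/3}(LOO-PE_n)$ also remains open.

## Appendix: Proofs

By scaling, take $\sigma=1$. Put $\Lambda=\lambda\sqrt n$. Unmarked norms are Euclidean or operator norms, $\phi_p$ is the $N(0,I_p)$ density, and $Z$ is standard normal. The Gaussian width of a set is $w(\mathcal C)=E\sup_{x\in\mathcal C}\gamma^Tx$, with $\gamma$ a standard Gaussian vector.

An event holds *with overwhelming probability* (w.o.p.) if its complement has probability at most $Ce^{-c\log^2n}$. A variable has *bounded moments* if each fixed moment is bounded for large $n$. Only finitely many moments are used.

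Besides Gaussian concentration and the Gaussian Poincaré inequality, we use the following standard facts (Gordon, 1988; Vershynin, 2018; Azaïs and Wschebor, 2009, Chapter 6). Let $G$ be a $\nu\times\nu'$ standard Gaussian matrix and $T$ a fixed matrix.

- *Singular values.* If $\nu\ge\nu'$, those of $G$ lie within $\sqrt{\nu'}+t$ of $\sqrt\nu$ with probability at least $1-2e^{-t^2/2}$. If $\nu'/\nu$ is bounded away from 1, then $\sqrt\nu/s_{\min}(G)$ has bounded moments.
- *Gordon's inequality.* If $\mathcal C$ lies in the sphere of radius $R_0$, then $E\inf_{\mathcal C}\|Gx\|\ge R_0(\sqrt\nu-1)-w(\mathcal C)$.
- *Chevet's inequality and contraction.* If $\mathcal C$ lies in the ball of radius $R_0$, then $E\sup_{\mathcal C}\|TGx\|\le R_0\|T\|_F+\|T\|w(\mathcal C)$. Also, $w(T\mathcal C)\le\|T\|w(\mathcal C)$.
- *Kac–Rice formula.* Let $\Xi$ be a smooth map from an open subset of $\mathbb R^j$ to $\mathbb R^j$ that depends affinely on a Gaussian vector $W$. Suppose each $\Xi(\vartheta)$ has a density $p_\vartheta$ and the zeros are a.s. nondegenerate. Then, for Borel $f\ge0$,
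$$E\sum_{\Xi(\vartheta)=0}f(\vartheta,W)=\int E\big[f(\vartheta,W)\,|\det\Xi'(\vartheta)|\ \big|\ \Xi(\vartheta)=0\big]\,p_\vartheta(0)\,d\vartheta .$$

### A.1 The law of the design given the fit

Consider a sample $(X,\varepsilon)$ with $m$ rows, $n/2\le m\le n$. Let $b$ be the estimate, $A$ its support, and
$$q=|A|,\qquad h=b-\beta,\qquad \tau^2=1+\|h\|^2 .$$
Almost surely $b$ is unique and $X_A$ has full column rank, by general position (Tibshirani, 2013). If $\lambda=0$, then $q=m$ a.s. In both cases there is a unique $u\ne0$ such that
$$\varepsilon-Xh=\Lambda u,\qquad s:=X^Tu\in\partial\|b\|_1. \tag{2}$$

Set $\kappa=1/\|u\|$, $\rho=\Lambda/\kappa$ and $v=\kappa s$. In an orthonormal basis of $\mathbb R^m$ that starts with $\kappa u$ and depends only on this vector, the first row of $X$ is $v^T$. Call the remaining rows $\widetilde X$. Let $P_0$ be the law of $m-1$ independent $N(0,\Gamma)$ rows, where $\Gamma=I-hh^T/\tau^2$.

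Conditioning on optimality conditions, with a Jacobian weight, appears in Bellec (2025). Asgari et al. (2025) apply the Kac–Rice formula to empirical risk minimization. We need the following explicit version.

**LEMMA 1** *The direction $\kappa u$ is uniform and independent of $\kappa$. For each $A$, the density of $(\kappa,b_A,v_{A^c})$ is at most*
$$c_m\frac{m!}{(m-q)!}\,\frac{1+m\kappa^2}{\kappa}\,\rho^{m-q}\tau^{1-m}\phi_p(v)\,e^{-(\rho+v^Th)^2/2}, \tag{3}$$
*where $c_m=2^{1-m/2}/\Gamma(m/2)$ and $0^0=1$. Given $(\kappa,b,v)$, every event $\Omega$ for $\widetilde X$ has probability at most $m\,P_0(\Omega)^{1/2}$.*

**Proof.** Fix $A$ and the signs $s_A$. Apply the Kac–Rice formula to
$$\Xi(u,b_A)=(\Lambda u+Xh-\varepsilon,\ X_A^Tu-s_A).$$
A zero with the prescribed signs and with $\|X^Tu\|_\infty\le1$ is the solution of (2). The absolute Jacobian determinant is $\Lambda^{m-q}\det(X_A^TX_A)$.

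For fixed $(u,b_A)$, the arrays $v$ and $\widetilde X$ are independent standard Gaussian. The second block of $\Xi$ fixes $v_A=\kappa s_A$ and contributes the density factor $\kappa^q\phi_q(v_A)$. The first block contributes
$$(2\pi)^{-m/2}\exp\{-(\rho+v^Th)^2/2-\|\widetilde Xh\|^2/2\}.$$
Now $\phi_p(x)e^{-(x^Th)^2/2}$ is $\tau^{-1}$ times the $N(0,\Gamma)$ density, and $du$ is $\kappa^{-m-1}d\kappa$ times surface measure. Hence the direction is uniform and independent of the rest. With respect to $d\kappa\,db_A\,dv_{A^c}\,dP_0$, the rest has density
$$c_m\kappa^{-1}\rho^{m-q}\tau^{1-m}\phi_p(v)e^{-(\rho+v^Th)^2/2}\,\mathcal J,$$
where
$$\mathcal J=\det W+v_A^T\operatorname{adj}(W)v_A,\qquad W=\widetilde X_A^T\widetilde X_A .$$

Write $(m)_q=m(m-1)\cdots(m-q+1)$. For $q\ge1$, the Wishart moment formulas and $\Gamma\preceq I$ give
$$E_0\mathcal J=(m-1)_q\det\Gamma_{AA}+(m-1)_{q-1}v_A^T\operatorname{adj}(\Gamma_{AA})v_A\le(m)_q(1+m\kappa^2).$$
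For $q=0$ we have $\mathcal J=1$. This proves (3).

Each of the two terms in $\mathcal J$ is a nonnegative constant times a product of independent chi-squared variables with distinct degrees of freedom below $m$. Since $\prod_{j<m}(1+2/j)\le m^2$, we have $(E_0\mathcal J^2)^{1/2}\le mE_0\mathcal J$. The Cauchy–Schwarz inequality gives the last claim. ∎

The vector $\beta+X^+\varepsilon$ interpolates the data. Comparing $b$ with it, and using (2), gives
$$\|b\|_1\le\sqrt p\,\{K+\|\varepsilon\|/s_{\min}(X)\},\qquad \|u\|\le\sqrt p/s_{\min}(X). \tag{4}$$
Thus $\tau/\sqrt n$ and $\|u\|$ have bounded moments. In particular, the complement of a w.o.p. event contributes less than any power of $1/n$ to the moments used below.

For $j\notin A$, put $a_j=1-|s_j|$.

**LEMMA 2** *The following hold w.o.p.*

*(a) $c\le\|h\|\le C$, and $c\lambda n-C\sqrt n\log n\le m-q\le C\lambda n+C\sqrt n\log n$.*

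*(b) $\sum_{j\notin A}e^{-\theta^2a_j^2/4}\le Cn/\theta$ for $0<\theta\le\sqrt n$.*

*(c) For $n^{-1/2}\le\delta\le1$, at least $cn\delta$ indices $j\in A$ have $\sqrt n|b_j|\le\delta$ and $\sqrt n|\beta_j|\le2K$.*

*(d) Let $\tau'$ come from a sample of size $m'\in[m,n]$, coupled in any way with the first. Then*
$$|\tau'^2-\tau^2|\le C\{(m'-m)/n+\log n/\sqrt n\}.$$
*If $\beta=0$ and $\lambda=0$, then also $\tau'^2-\tau^2\ge c(m'-m)/n-C\log n/\sqrt n$.*

**Proof.** By (4), w.o.p. $\tau\le n$ and $\kappa\ge c$. Also $\kappa\le n$ w.o.p., because $\kappa\le\|X\|$ if $b\ne0$, and $\kappa=\Lambda/\|X\beta+\varepsilon\|$ otherwise. We restrict attention to this range.

*Comparison with a Gaussian vector.* Let $\alpha$ be the largest point of the grid $\{(1+1/n)^i/\sqrt m:i\ge0\}$ not exceeding $\tau/\sqrt m$. It takes $O(n\log n)$ values, and $m\le\tau^2/\alpha^2\le m+3$.

Put $z=h/\alpha+v$ and $\mu=\beta/\alpha$. With $\eta(\cdot\,;\kappa)$ denoting soft thresholding, $b=\alpha\,\eta(\mu+z;\kappa)$. So, for fixed $(\alpha,\kappa)$, the map from $(A,b_A,v_{A^c})$ to $z$ is injective, with Jacobian $\alpha^{-q}$. Moreover,
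$$\phi_p(v)e^{-(\rho+v^Th)^2/2}=\phi_p(z)\exp\Big\{\frac{\tau^2}{2\alpha^2}-\frac\rho\alpha-\frac12\Big(\rho+v^Th-\frac1\alpha\Big)^2\Big\}.$$
Stirling's formula gives $c_m\,m!\,(e/m)^{m/2}\le Cm$. By (3), for each value of $\alpha$ the density of $(\kappa,z)$ is therefore at most
$$n^C\,\phi_p(z)\ e^{-\rho/\alpha}\frac{(\rho/\alpha)^{m-q}}{(m-q)!}. \tag{5}$$

The last factor is a Poisson probability, so it is at most 1. Summing over $\alpha$ and integrating over $\kappa$ gives two consequences.

First, consider a property of $z$ that holds w.o.p. under $N(0,I_p)$ for each fixed $(\alpha,\kappa)$, with uniform constants. It then holds w.o.p. for the actual $(\alpha,\kappa,z)$.

Second, the Poisson factor exceeds $e^{-\log^2n}$ w.o.p. By the Poisson tail bound and $m-q\le n$,
$$m-q=\rho/\alpha+O(\sqrt n\log n). \tag{6}$$

*Fixed-point equations.* Define
$$F(\alpha,\kappa)=\sum_jP(|\mu_j+Z|>\kappa),\qquad R(\alpha,\kappa)=\sum_jE\{\eta(\mu_j+Z;\kappa)-\mu_j\}^2 .$$
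Apply Hoeffding's inequality to $q$, and Gaussian concentration to the 1-Lipschitz function $\|h\|/\alpha$ of $z$. With (6), we get w.o.p.
$$F+\frac{\Lambda}{\kappa\alpha}=m+O(\sqrt n\log n),\qquad R+\frac1{\alpha^2}=m+O(\sqrt n\log n). \tag{7}$$
These are approximate forms of the known equations of Bayati and Montanari (2012) and, for $\lambda=0$, of Li and Wei (2021).

Let $H(\kappa)=E\{(Z-\kappa)^2\mid Z>\kappa\}$. The overshoot has density proportional to $e^{-\kappa x-x^2/2}$, so $H(0)=1$ and $H'<0$. The derivative of the soft-thresholding risk in $|\mu_j|$ lies in $[0,2|\mu_j|]$. Therefore, with $F_0=pP(|Z|>\kappa)\le F$,
$$H(\kappa)F_0\le R\le H(\kappa)F_0+K^2/\alpha^2 .$$
Since $\kappa\ge c$, (7) yields $(1+K^2)/\alpha^2\ge cn$. Thus $1\le\sqrt n\,\alpha\le C$. Next, $F\le Cn/\kappa^2$ and $\Lambda/(\kappa\alpha)\le Kn/\kappa$, so (7) gives $\kappa\le C$. Hence $R\ge cn$ and $\|h\|\asymp1$. Together with (6), this proves (a).

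*Variables near the threshold.* We have
$$a_j=1-|\mu_j+z_j|/\kappa\quad(j\notin A),\qquad |b_j|=\alpha(|\mu_j+z_j|-\kappa)\quad(j\in A).$$
For Gaussian $z$, the event $\{j\notin A,\ a_j\le\delta\}$ has probability at most $C\delta$. At least $p-n/4$ indices satisfy $\sqrt n|\beta_j|\le2K$. For each of these, $\{j\in A,\ \sqrt n|b_j|\le\delta\}$ has probability at least $c\delta$.

Chernoff bounds at dyadic values of $\delta\ge n^{-1/2}$ now give (c). They also give $\#\{j\notin A:a_j\le\delta\}\le Cn\delta$, which implies (b) by summation.

*Dependence on the sample size.* We use the saddle function behind (7), as in Miolane and Montanari (2021). With $\omega=1/\kappa$, let
$$\psi(\alpha,\omega)=\omega\Big(\frac1{2\alpha}+\frac{m\alpha}2\Big)-\frac{\Lambda\omega^2}2+E\min_y\Big\{\omega\Big(\frac{\|y\|^2}{2\alpha}-\gamma^Ty\Big)+\|\beta+y\|_1\Big\}.$$
The envelope theorem and Stein's identity give
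$$\partial_\alpha\psi=\frac\omega2\big(m-\alpha^{-2}-R\big),\qquad \partial_\omega\psi=\frac\alpha2\big(\alpha^{-2}+R-m\big)+\alpha\Big(m-F-\frac{\Lambda\omega}\alpha\Big).$$
Joint convexity of $\|y\|^2/\alpha$ gives $\partial_\alpha^2\psi\ge\omega/\alpha^3$. The identity $\partial_\kappa(R/2-F)=\kappa F$ gives $\partial_\omega^2\psi=-\Lambda-\alpha\kappa^3F$.

Thus, on the compact rectangle found above, $\psi/\sqrt n$ is $c$-strongly convex in $\sqrt n\alpha$ and $c$-strongly concave in $\omega$. By (7), its gradient in these variables is $O\{(m'-m)/n+\log n/\sqrt n\}$ at the points belonging to both samples. Strong monotonicity bounds the distance between the two points by the same order. Since $\tau^2=m\alpha^2+O(1/n)$, the first part of (d) follows.

If $\beta=0$ and $\lambda=0$, then (7) reads $P(|Z|>\kappa)=m/p$ and $\tau^{-2}=1-H(\kappa)$, up to errors $O(\log n/\sqrt n)$. The second part of (d) follows because $H'\le-c$ on the range of $\kappa$. ∎

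### A.2 The directions in which the fit can move

Define the convex function
$$\mathcal E(\Delta)=\frac{\|X\Delta\|^2}{2\lambda}+\sqrt n\,\big(\|b+\Delta\|_1-\|b\|_1-s^T\Delta\big),\qquad \mathcal K_\ell=\{\Delta:\mathcal E(\Delta)\le\ell\}.$$
For $\lambda>0$, $\mathcal E$ is the increase in the objective (1), divided by $\lambda$. For $\lambda=0$, its first term is read as the constraint $X\Delta=0$.

**LEMMA 3** *There is $c_1\in(0,1/4]$ with the following property. Let $n^{-1/4}\le\ell\le c_1n$ and $N=N(\ell)$, and fix $L\ge1$. For $n$ large depending on $L$, w.o.p.:*

*(a) Every $\Delta\in\mathcal K_\ell$ satisfies $\|\Delta\|\le C\sqrt{\ell/N}$ and $|h^T\Delta|\le C\sqrt{\ell/n}$.*

*(b) Some orthogonal projection $P$ of rank at most $CLN$ satisfies $w((I-P)\mathcal K_\ell)\le C\sqrt{\ell/L}$.*

*(c) $w(\mathcal K_\ell)\le C\sqrt\ell$.*

**Proof.** Condition on $(\kappa,b,v)$ satisfying Lemma 2(a)-(c). By Lemma 1 it suffices to work under $P_0$.

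Let $G$ be a standard Gaussian matrix with $m-1$ rows and columns indexed by $0,\dots,p$. We can realize $\widetilde X$ so that, for every $D\in\mathbb R^p$,
$$\widetilde XD=Gy,\qquad y=(0,D)-\frac{h^TD}{\tau^2}(1,h).$$
In particular, $D_j=y_j-y_0h_j$.

Put $\delta=(\ell/n)^{1/3}\ge n^{-5/12}$. Choose $A_0\subset A$ with $|A_0|\asymp n\delta$ among the indices in Lemma 2(c). Let
$$B=A\setminus A_0,\qquad \nu=m-1-|B| .$$
Then $\nu\ge|A_0|-1$, and $\nu\asymp N$ by Lemma 2(a). Let $x$ collect the coordinates of $y$ outside $B$, and let $G_*$ collect the corresponding columns of $G$.

If $\Delta\in\mathcal K_\ell$ and $D=\sqrt n\Delta$, then
$$\|Gy\|\le\sqrt{2\ell N},\qquad \sum_{j\in A_0}(-s_jD_j-\delta)_++\sum_{j\notin A}a_j|D_j|\le\ell . \tag{8}$$
With $D_j=x_j-x_0h_j$, the second inequality defines a nonrandom convex set $\mathcal C$ of vectors $x$. It contains 0.

*Step 1: $\|x\|\le C\sqrt\ell$.* Let $\theta=L_1/\delta$ and $R_0=L_2\sqrt\ell$, for constants to be chosen. Split a standard Gaussian vector as $\gamma=\gamma'+\gamma''$, where

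- $\gamma''_0=0$;
- $\gamma_j''=-s_j\min\{(-s_j\gamma_j)_+,\theta\}$ for $j\in A_0$;
- $\gamma''_j$ is $\gamma_j$ clipped to $[-\theta a_j,\theta a_j]$ for $j\notin A$.

For $x\in\mathcal C_0:=\mathcal C\cap\{\|x\|\le R_0\}$, (8) gives
$$\gamma^Tx\le R_0\|\gamma'\|+R_0\Big|\sum_j\gamma''_jh_j\Big|+\theta\ell+\delta\sum_{j\in A_0}|\gamma_j| .$$
We have $E(|Z|-t)_+^2\le e^{-t^2/2}$. So, for $L_1$ large, Lemma 2(b) gives
$$E\|\gamma'\|^2\le1+0.55|A_0|+Cn\delta/L_1 .$$
The variables $\gamma_j''$, $j\notin A$, are independent and centered, and $|h_j|\le C/\sqrt n$ on $A_0$. Hence $E|\sum_j\gamma_j''h_j|\le C+C\delta\sqrt n$. The last two terms have expectation at most $(L_1+C)\sqrt{\ell n\delta}$.

Choosing $L_1$ large, $c_1$ small and then $L_2$ large, we obtain
$$w(\mathcal C_0)\le0.8R_0|A_0|^{1/2}.$$

Project $G_*$ onto the orthogonal complement of the columns of $G_B$. The result $G'$ is a standard Gaussian matrix with $\nu$ rows, and $\|G'x\|\le\|Gy\|$. By Gordon's inequality and concentration, w.o.p.
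$$\|G'x\|\ge R_0\sqrt\nu/10\quad\text{for all }x\in\mathcal C\text{ with }\|x\|=R_0 .$$
By scaling toward 0, the same bound holds when $\|x\|>R_0$. For $L_2$ large this contradicts (8). Thus $x\in\mathcal C_0$ for every $\Delta\in\mathcal K_\ell$. Since $|h^T\Delta|=\tau^2|x_0|/\sqrt n$, the second bound in (a) follows.

*Step 2: the remaining coordinates.* Let $T=G_B^+$, with its values embedded in $\mathbb R^p$. It is independent of $G_*$.

By interlacing, the $(j+1)$st smallest singular value of $G_B$ is at least the smallest singular value after deleting $j$ columns. The latter is at least $c(\nu+j)/\sqrt n$ w.o.p., simultaneously in $j$, because $\nu\ge cn^{7/12}$. So the $j$th largest singular value of $T$ is at most $C\sqrt n/(N+j)$. In particular,
$$\|T\|\le C\sqrt n/N,\qquad\|T\|_F^2\le Cn/N .$$

Solving for $y_B$ gives
$$\sqrt n\,\Delta=T(Gy)-TG_*x+J_0x, \tag{9}$$
where $J_0x$ is the vector $(x_j)_{j\ge1}$, padded with zeros, minus $x_0h$. Note that $\|J_0\|\le C$. Each term in (9) has norm at most $C\sqrt{n\ell/N}$ w.o.p. For the middle term this follows from Chevet's inequality on $\mathcal C_0$ and concentration. This completes (a).

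*Step 3: localization.* Let $B_1=\{j\notin A:a_j>L\delta\}$. Write $x=x'+x''$, where $x''$ equals $D$ on $B_1$ and vanishes elsewhere.

The vector $x'$ lies in the space $\mathcal V$ spanned by $h_{B_1}$ and the coordinates of $x$ outside $B_1$. By Lemma 2(b), $\dim\mathcal V\le CLn\delta$.

The vector $x''$ lies in the set $\mathcal C_1$ of vectors supported on $B_1$ with $\sum a_j|x_j''|\le\ell$ and norm at most $C\sqrt\ell$. Clip as in Step 1, now with $\theta=1/(\delta\sqrt L)$. This gives
$$w(\mathcal C_1)\le\theta\ell+C\sqrt\ell\,\big(e^{-L/4}n/\theta\big)^{1/2}\le C\sqrt{\ell N/L}.$$

Let $P$ project onto the span of $(J_0-TG_*)\mathcal V$ and the first $\lceil LN\rceil$ left singular vectors of $T$ (all of them, if there are fewer). Then $\|(I-P)T\|_F^2\le Cn/(LN)$. By (8) and (9),
$$\sqrt n\,w((I-P)\mathcal K_\ell)\le C\sqrt{n\ell/L}+w(TG_*\mathcal C_1)+Cw(\mathcal C_1).$$
As a function of $G_*$, the middle term has mean at most $\|T\|_Fw(\mathcal C_1)\le C\sqrt{n\ell/L}$. Its Lipschitz constant is at most $C\sqrt{n\ell/N}$. Concentration proves (b).

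Finally, (a) and (b) with $L=1$ give $w(\mathcal K_\ell)\le C\sqrt N\sqrt{\ell/N}+C\sqrt\ell$, which is (c). ∎

### A.3 The covariance between two validation sets

For a set $I$ of observations, write
$$g_I(h)=\sum_{i\in I}\{(\varepsilon_i-\mathbf X_i^Th)^2-1-\|h\|^2\}.$$
Let $\mathcal D$ be a base sample of size $m$, with estimation error $h$. Let $I$ and $J$ be two further independent blocks of $d$ observations. Denote by $\Delta_I$ and $\Delta_J$ the changes in the estimate when the respective block is added to $\mathcal D$.

**LEMMA 4** *Let $m\ge n/2$, $1\le d\le c_1n$ and $m+d\le n$. Put $N=N(d)$ and $r=\sqrt{d/N}$. Then $\|\Delta_J\|/r$ has bounded moments. Moreover,*
$$\Psi(m,d):=E\,g_I(h+\Delta_J)\,g_J(h+\Delta_I)$$
*satisfies $|\Psi|\le Cd^2/N$. If $N\le c_0n$, with $c_0$ small enough, then $\Psi\ge cd^2/N$.*

**Proof.** We use Lemma 2, and Lemma 3 at two deterministic levels. By (4), we may condition throughout on $\mathcal D$ satisfying their conclusions. Note that $r\le(d/n)^{1/3}\le N/n$.

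*Step 1: stability.* Write $\Delta=\Delta_J$, $e=\varepsilon_J-X_Jh$ and $t=\|e\|$. The vector $\Delta$ attains
$$V=\min_{\Delta'}\{\mathcal E(\Delta')+\|e-X_J\Delta'\|^2/(2\lambda)\},$$
with the same convention as before at $\lambda=0$.

As a function of $e$, $V$ is convex and vanishes at 0. Its gradient is $\sqrt n\,u^+_J$, where $u^+$ is the vector in (2) for the enlarged sample. Putting $U=\sqrt n\,e^Tu_J^+/t$, we get
$$0\le\mathcal E(\Delta)\le V\le tU. \tag{10}$$

By Lemma 1 and (4), $U/\sqrt d$ has bounded moments. So do $t/\sqrt d$ and $\Theta=\max(1,tU/d)$. Convexity of $\mathcal E$ gives $\Delta\in\Theta\mathcal K_d$. Write $h_0=h/\|h\|$. By Lemma 3(a),
$$\|\Delta\|/r\quad\text{and}\quad|h_0^T\Delta|\sqrt{n/d}\quad\text{have bounded moments.} \tag{11}$$

*Step 2: reduction to a matrix.* Integrating over one block at a time gives the covariance identity of Kumar et al. (2013):
$$\Psi=E\{g_I(h+\Delta_J)-g_I(h)\}\{g_J(h+\Delta_I)-g_J(h)\}.$$
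The first factor equals
$$-2\xi_I^T\Delta_J+\sum_{i\in I}\{(\mathbf X_i^T\Delta_J)^2-\|\Delta_J\|^2\},\qquad \xi_I=X_I^T(\varepsilon_I-X_Ih)+dh .$$
Given $\mathcal D$, the vector $\xi_I$ is centered, with covariance matrix of norm at most $Cd$. The two terms therefore have $L^2$ norms $O(\sqrt d\,r)$ and $O(\sqrt d\,r^2)$. This proves $|\Psi|\le Cdr^2$, and also
$$\Psi=4E\operatorname{tr}(M^2)+O(dr^3),\qquad M=E[\Delta_J\xi_J^T\mid\mathcal D].$$

Let $\Pi$ be the projection onto $h^\perp$ and $M_0=\Pi M\Pi$. Then $\operatorname{tr}M^2\ge\operatorname{tr}M_0^2-2\|M^Th_0\|\|M\|_F$. By (11), $E\|M\|_F^2\le Cdr^2$ and $E\|M^Th_0\|^2\le Cd^2/n$. Hence
$$\Psi\ge4E\operatorname{tr}(M_0^2)-Cdr^2\sqrt{N/n}. \tag{12}$$

Now rotate the $d$ new rows so that $e=(t,0,\dots,0)^T$. This leaves the optimization unchanged. Write the first rotated row as $x=x_\parallel h_0+\zeta$, with $\zeta\perp h$. Given $\mathcal D$,
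$$t\sim\tau\chi_d,\qquad x_\parallel\mid t\sim N(-t\|h\|/\tau^2,\ \tau^{-2}),\qquad\zeta\sim N(0,\Pi).$$
The pair $(t,x_\parallel)$, the vector $\zeta$ and the other rows are mutually independent. In these variables,
$$M_0=E[t\,\Pi\Delta\,\zeta^T\mid\mathcal D],\qquad x^T\Delta=t-\lambda U,\qquad\partial_tV=U,\qquad\nabla_\zeta V=-U\Pi\Delta. \tag{13}$$

The derivatives follow from the envelope theorem. The function $V$ is locally Lipschitz wherever the enlarged design has full row rank. For almost all values of the other variables, this excludes a set of $\zeta$ of codimension at least two. Since $V$ and its gradient are square integrable, Gaussian integration by parts and the Poincaré inequality apply.

It remains to show that $M_0$ is large and nearly symmetric.

*Step 3: $M_0$ is large.* Take $P$ from Lemma 3(b) with $\ell=d$, and enlarge its range to contain $h$. By (13),
$$\operatorname{tr}(PM_0)=E\big[t\{t-\lambda U-x_\parallel h_0^T\Delta-\zeta^T(I-P)\Delta\}\mid\mathcal D\big].$$
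We have $\zeta^T(I-P)\Delta\le\Theta\sup_{\Delta'\in\mathcal K_d}\zeta^T(I-P)\Delta'$. By Lemma 3 and the Poincaré inequality, this supremum has $L^2$ norm at most $C(\sqrt{d/L}+r)$. Since $Et^2\ge d$,
$$E\operatorname{tr}(PM_0)\ge d\{1-C(\lambda+\sqrt{d/n}+L^{-1/2}+r)\}\ge d/2,$$
for a large constant $L$ and small $c_0$. As $\operatorname{tr}(PM_0)\le(\operatorname{rank}P)^{1/2}\|M_0\|_F$, there is a constant $c_*>0$ with
$$E\|M_0\|_F^2\ge c_*d^2/N=c_*dr^2. \tag{14}$$

*Step 4: $U$ is seldom small.* Fix $\theta\in(0,1)$. The constants $C$ below do not depend on it.

Suppose $U\le\theta\sqrt d$ and $t\le\sqrt{d/\theta}$. By (10), $\Delta\in\mathcal K_\ell$ with $\ell=\sqrt\theta\,d$. By (13),
$$t\le K\theta\sqrt d+C|x_\parallel|\sqrt{\ell/n}+\sup_{\Delta'\in\mathcal K_\ell}\zeta^T\Delta' .$$
Lemma 3 bounds the mean of the right side by $C\theta^{1/4}\sqrt d$. Also, $P(t\le a\sqrt d)\le Ca$ for $a>0$, and $P(t>\sqrt{d/\theta})\le C\theta$. Markov's inequality, with $a=\theta^{1/8}$, yields
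$$P(U\le\theta\sqrt d)\le C\theta^{1/8}. \tag{15}$$

*Step 5: $U$ hardly depends on $\zeta$.* Let a star indicate that $\zeta$ is replaced by an independent copy. Let a tilde indicate that $t$ is replaced by $t+\sqrt r$, with all other variables fixed. The latter shift changes the law of $(t,x_\parallel)$ by at most $C\sqrt r$ in total variation, because the $\chi_d$ density is unimodal and uniformly bounded.

The Poincaré inequality and (13) give $E(V-V^*)^2\le Cdr^2$. Convexity in $t$ gives
$$U^*\le\widetilde U^*,\qquad U\le\widetilde U^*+\big(|\widetilde V-\widetilde V^*|+|V-V^*|\big)/\sqrt r .$$

Let $f(U)$ be $U/\sqrt d$ clipped to $[\theta,1/\theta]$. Then
$$\{f(U)-f(U^*)\}_+\le f(\widetilde U^*)-f(U^*)+\min\Big\{\frac1\theta,\frac{|\widetilde V-\widetilde V^*|}{\sqrt{dr}}\Big\}+\frac{|V-V^*|}{\sqrt{dr}} .$$
Take expectations, and remove the tildes using the total variation bound. By exchangeability of $U$ and $U^*$,
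$$E|f(U)-f(U^*)|\le C\sqrt r/\theta. \tag{16}$$

*Step 6: $M_0$ is nearly symmetric.* Put $W=U/\{\sqrt d\,f(U^*)\}$ and $M_1=E[tW\,\Pi\Delta\,\zeta^T\mid\mathcal D]$. The factor $t/f(U^*)$ does not involve $\zeta$, and
$$E_\zeta[U\Pi\Delta\,\zeta^T]=-E_\zeta[\nabla_\zeta V\,\zeta^T]=-E_\zeta[V(\zeta\zeta^T-\Pi)].$$
Therefore $M_1$ is symmetric. Bessel's inequality and (11) give
$$E\|M_0-M_1\|_F^2\le E\,t^2(1-W)^2\|\Delta\|^2\le Cdr^2\|1-W\|_{L^4}^2 .$$
Furthermore,
$$|1-W|\le\frac{|f(U)-f(U^*)|}\theta+1_{\{U<\theta\sqrt d\}}+\frac U{\theta\sqrt d}1_{\{U>\sqrt d/\theta\}} .$$
By (15), (16) and the moments of $U$,
$$\|1-W\|_{L^4}\le C(r^{1/8}\theta^{-2}+\theta^{1/32}).$$

Choose $\theta$ small and then $c_0$ small, so that $E\|M_0-M_1\|_F^2\le c_*dr^2/4$. Symmetry of $M_1$ implies
$$\operatorname{tr}M_0^2\ge\|M_0\|_F^2-2\|M_0-M_1\|_F^2 .$$
So (14) gives $E\operatorname{tr}M_0^2\ge c_*dr^2/2$. After reducing $c_0$ once more, (12) gives $\Psi\ge c_*dr^2$. ∎

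### A.4 Proofs of the main results

**Proof of Theorem 1:**

Let $h_I=\widehat\beta_{I^c}-\beta$. The evaluation noise equals $(|\mathcal S|d)^{-1}\sum_Ig_I(h_I)$.

Fix $I,J\in\mathcal S$, and put $o=|I\cap J|$ and $d'=d-o$. The observations in $I\cap J$ enter neither fit. Integrating over them gives
$$E\,g_I(h_I)g_J(h_J)=2o\,E(1+h_I^Th_J)^2+E\,g_{I\setminus J}(h_I)\,g_{J\setminus I}(h_J). \tag{17}$$

Given the data outside $I\cup J$, the vectors $h_I$ and $h_J$ are independent and identically distributed. Hence $Eh_I^Th_J\ge0$. By Lemma 2(a) and (4), the first term of (17) lies between $2o$ and $Co$.

Suppose $d\le c_1n$. The second term is 0 if $d'=0$, and is $\Psi(n-d-d',d')$ otherwise. It is at most $Cd^2/N(d)$, by Lemma 4 and because $d^2/N(d)$ increases in $d$. If $d>c_1n$, the Cauchy–Schwarz inequality bounds it by $Cd\le Cd^2/N(d)$.

For the lower bound, take $c_0^3\le c_1$. By Lemma 4 the second term is nonnegative, and it is at least $cd^2/N(d)$ when $o<d/2$. When $o\ge d/2$, the first term alone is at least $o+d^2/\{2N(d)\}$, because $N(d)\ge d$.

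Thus (17) is at most $C\{o+d^2/N(d)\}$ in general, and at least $c\{o+d^2/N(d)\}$ under the additional condition. Averaging over $I$ and $J$ completes the proof. ∎

**Proof of Theorem 2:**

Apply Lemma 2(d) to nested samples and to independent samples of equal size. With (4), for any $\mathcal S$ with $d\le n/2$,
$$\|\overline{PE}-PE_n\|_{L^2}\le C\Big(\frac dn+\frac{\log n}{\sqrt n}\Big),\qquad \operatorname{Var}(\overline{PE})+\operatorname{Var}(PE_n)\le\frac{C\log^2n}n. \tag{18}$$
Part *i* follows from (18) and Theorem 1 with $d=1$.

For part *ii* we bound a fourth moment by a dyadic decomposition, following the idea of Bousquet et al. (2020). At level $l$, partition the indices into consecutive blocks of length $2^l$, the last one possibly shorter. Stop at the largest $l_0$ with $2^{l_0}\le c_1n$. Writing $B^+$ for the parent of a block $B$,
$$n(LOO-\overline{PE})=\sum_{B\text{ at level }l_0}g_B(h_B)+\sum_{l<l_0}\ \sum_{B\text{ at level }l}\{g_B(h_B)-g_B(h_{B^+})\}.$$
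The first sum has a bounded number of terms, each of $L^4$ norm $O(\sqrt n)$.

Given the data outside $B$, a difference in the second sum is a sum of $|B|$ independent centered terms. By the stability bound in Lemma 4, its $L^4$ norm is at most $C2^{l/2}(2^l/n)^{1/3}$. Level $l$ has at most $2n/2^l$ blocks, so it contributes at most $Cn^{2/3}2^{-l/6}$. These contributions are summable.

Hence $W=n^{1/3}(LOO-\overline{PE})$ satisfies $EW=0$, $EW^2\ge c$ and $EW^4\le C$. Hölder's inequality gives $EW_+=EW_-\ge c$. The Cauchy–Schwarz inequality then gives $P(\pm W\ge c)\ge c$, with a smaller $c$. By (18), we may replace $\overline{PE}$ by $PE_n$. ∎

**Proof of Theorem 3:**

Let $v_n$ denote the expression in braces. For all $d$ we have $v_n\ge cn^{-6/7}$, so $\log^2n/n=o(v_n)$. The upper bound follows from Theorem 1 and (18).

Now take $\beta=0$ and $\lambda=0$. By Lemma 2(d), the absolute bias of $CV-PE_n$ is at least $cd/n-C\log n/\sqrt n$. If $d>c_0^3n$, this already proves the lower bound.

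Otherwise, Theorem 1 and (18) show that the standard deviation of $CV-PE_n$ is at least
$$c\{Q+1/N(d)\}^{1/2}-C\log n/\sqrt n .$$
Adding the two bounds gives $MSE^{1/2}\ge c\,v_n^{1/2}$. ∎

**Proof of Corollary 4.1:**

Under both schemes, the CV error of $b_0$ is $PE(b_0)+O_p(n^{-1/2})$. By (18), $PE_n-E\,PE_n=o_p(\Delta_n)$. So, with probability tending to 1, the better candidate is the one determined by the sign of $PE(b_0)-E\,PE_n$.

By Theorem 3, the $k$-fold error for the LASSO is $O_p(n^{-3/7})=o_p(\Delta_n)$, which gives the first claim. Since $\Delta_n=o(n^{-1/3})$, Theorem 2*ii* shows that LOO selects each candidate with probability at least $c-o(1)$. ∎

**Proof of Theorem 4:**

Take a base sample of size $m=n-2$. Let $h$ be the LAD estimation error and $\widehat e=\varepsilon-Xh$. Put
$$\mathcal E(\Delta)=\|\widehat e-X\Delta\|_1-\|\widehat e\|_1,$$
and define $\mathcal K_\ell$ as before. Since $\|Xh\|_1\le2\|\varepsilon\|_1$, the variable $\|h\|/\sqrt n$ has bounded moments. We first transfer Lemma 3, for each fixed $\ell>0$ and with $N=n^{2/3}\ell^{1/3}$.

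*Reduction to basis pursuit.* Let $\mathcal V$ be the column space of $X$. The vector $\widehat e$ has minimum $\ell_1$ norm in the rotation-invariant random affine space $\varepsilon+\mathcal V$.

Consider basis pursuit with $\beta=0$, $m$ features and $m-p$ observations. This problem satisfies Condition 2 with a different $K$. Its feasible set is also a rotation-invariant random affine subspace of $\mathbb R^m$ of dimension $p$. After scaling to unit distance from the origin, the two spaces have the same law. We can therefore couple the problems so that $\varepsilon+\mathcal V$ is $\vartheta$ times the feasible set. The singular value bounds give $\vartheta\asymp\sqrt n$ w.o.p.

Under this coupling, w.o.p.,
$$\widehat e=\vartheta\,b^{BP},\qquad X\mathcal K_\ell\subset-\vartheta\,\mathcal K^{BP}_{C\ell},\qquad\|\vartheta X^+\|\le C .$$
So Lemma 3(b), (c) and the first bound in (a) carry over, and $\|h\|\le C$. The projection of $\varepsilon$ on $\mathcal V$ is standard Gaussian on $\mathcal V$, given $X$ and $\varepsilon+\mathcal V$. Hence also $\|h\|\ge c$ w.o.p.

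For the second bound in (a), write $h^T\Delta=z^T(XX^T)^+y$, with $z=X\Delta$ and $y=\varepsilon-\widehat e$. Given $(\mathcal V,\varepsilon)$, the law of $X$ is invariant under rotations of $\mathcal V$. Thus
$$(XX^T)^+y=\alpha_1y+\alpha_2\omega,$$
where $\omega$ is uniform on the unit sphere of $\mathcal V\cap y^\perp$, and w.o.p. $|\alpha_1|\le C/n$ and $|\alpha_2|\le C/\sqrt n$.

The set $X\mathcal K_\ell$ is determined by $\varepsilon+\mathcal V$. It has width at most $C\sqrt{n\ell}$ and radius at most $C\sqrt{n\ell/N}$. By concentration, w.o.p. all its elements satisfy $|\omega^Tz|\le C\sqrt\ell$ and $|\varepsilon^Tz|\le C\sqrt{n\ell}$. Lemma 3(a) for basis pursuit gives $|\widehat e^Tz|\le C\sqrt{n\ell}$. Together these yield $|h^T\Delta|\le C\sqrt{\ell/n}$.

*The covariance.* Follow the proof of Lemma 4 with $d=1$ and
$$V=\min_\Delta\{\mathcal E(\Delta)+|t-x^T\Delta|\},\qquad U=\partial_tV\in[0,1].$$
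Relations (10)-(13) remain valid, except for $x^T\Delta=t-\lambda U$. That identity was used in two places.

- In Step 4 it was used only when $U\le\theta<1$. In that case the new residual vanishes, so $x^T\Delta=t$.
- In Step 3 it was used to bound $E\,t\,x^T\Delta$ from below. Here $V\le t$ gives $x^T\Delta\ge0$. The enlarged LAD fit interpolates $p$ of its $m+1$ exchangeable observations, so $P(x^T\Delta=t)\ge p/(m+1)\ge c$. Since $P(t\le a)\le Ca$, we get $E\,t\,x^T\Delta\ge c$. This gives (14) with another constant.

Consequently $\Psi(n-2,1)\asymp n^{-2/3}$. The same reduction at sample size $n-1$ bounds the moments of the leave-one-out prediction errors. By (17),
$$E(LOO-\overline{PE})^2=O(1/n)+(1-1/n)\Psi(n-2,1)\asymp n^{-2/3}. \qquad ∎$$

## References

[1] Asgari, K., Montanari, A., Saeed, B., 2025. Local minima of the empirical risk in high dimension: General theorems and convex examples. arXiv:2502.01953.

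[2] Azaïs, J.-M., Wschebor, M., 2009. *Level Sets and Extrema of Random Processes and Fields*. Wiley.

[3] Bayati, M., Montanari, A., 2012. The LASSO risk for Gaussian matrices. *IEEE Transactions on Information Theory* 58, 1997-2017.

[4] Bellec, P.C., 2025. Simultaneous analysis of approximate leave-one-out cross-validation and mean-field inference I. arXiv:2501.02624.

[5] Bousquet, O., Klochkov, Y., Zhivotovskiy, N., 2020. Sharper bounds for uniformly stable algorithms. In *Proceedings of the 33rd Conference on Learning Theory*.

[6] Burman, P., 1989. A comparative study of ordinary cross-validation, v-fold cross-validation and the repeated learning-testing methods. *Biometrika* 76, 503-514.

[7] Gordon, Y., 1988. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. In *Geometric Aspects of Functional Analysis*, Lecture Notes in Mathematics 1317, 84-106.

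[8] Kohavi, R., 1995. A study of cross-validation and bootstrap for accuracy estimation and model selection. In *Proceedings of the 14th International Joint Conference on Artificial Intelligence*.

[9] Kumar, R., Lokshtanov, D., Vassilvitskii, S., Vattani, A., 2013. Near-optimal bounds for cross-validation via loss stability. In *Proceedings of the 30th International Conference on Machine Learning*.

[10] Li, Y., Wei, Y., 2021. Minimum $\ell_1$-norm interpolators: Precise asymptotics and multiple descent. arXiv:2110.09502.

[11] Miolane, L., Montanari, A., 2021. The distribution of the Lasso: Uniform control over sparse balls and adaptive parameter tuning. *The Annals of Statistics* 49, 2313-2335.

[12] Nachum, I., Urbanke, R., Weinberger, T., 2026. Minimax limits of k-fold cross-validation via majority. arXiv:2605.25859.

[13] Pintelas, E., 2027. The variance of cross-validation in the proportional regime: Exact laws and critical learners. arXiv:2612.41595.

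[14] Rahnama Rad, K., Zhou, W., Maleki, A., 2020. Error bounds in estimating the out-of-sample prediction error using leave-one-out cross validation in high-dimensions. In *Proceedings of the 23rd International Conference on Artificial Intelligence and Statistics*.

[15] Tibshirani, R., 1996. Regression shrinkage and selection via the lasso. *Journal of the Royal Statistical Society: Series B* 58, 267-288.

[16] Tibshirani, R.J., 2013. The lasso problem and uniqueness. *Electronic Journal of Statistics* 7, 1456-1490.

[17] Vershynin, R., 2018. *High-Dimensional Probability*. Cambridge University Press.

[18] Zhang, Y., Yang, Y., 2015. Cross-validation for selecting a model selection procedure. *Journal of Econometrics* 187, 95-112.

[19] Zou, H., Auddy, A., Rahnama Rad, K., Maleki, A., 2024. Theoretical analysis of leave-one-out cross validation for non-differentiable penalties under high-dimensional settings. arXiv:2402.08543.
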